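# Optimal convergence rates and the cost of small-norm solutions for vector convex-concave bilinear saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the first-order complexity of smooth convex-concave bilinear saddle point problems with $r$ criteria, assuming only that a solution exists. Let $\kappa=LR/\varepsilon$, where $L$ is the smoothness constant, $R$ bounds the norm of some solution and $\varepsilon$ is the target residual. We first treat criteria that share their coupling operator. The complexity is then of order $\kappa^{2r/(r+1)}$ if both players weight the criteria alike, and $\kappa^{2-1/r}$ if each has its own weights. Requiring an output of norm at most $2R$ raises these orders to $\kappa^{(r+1)/2}$ and $\kappa^{r}$, and we find the whole trade-off between speed and norm. We then allow different couplings. The complexity becomes $\kappa^r$ for common weights, while for separate weights no dimension-free rate exists once $r\ge2$. The upper bounds are deterministic, and the matching lower bounds hold for all randomized methods.

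**AMS classification:** 90C25; 90C29; 90C47; 90C60.

## 1. Introduction

Inertial dynamical systems are a major source of fast methods for saddle point problems. Much of the work on them seeks two properties at once: a fast rate, and convergence to a solution of small norm. For the problem
$$\min_x\max_y\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{1}$$
with $f$ and $g$ smooth and convex, Sun, He and Long [1] study the system
$$\begin{cases}\ddot x+\frac{\alpha}{t^q}\dot x+\big(\gamma\frac{d}{dt}+t^s\big)\nabla_x\mathcal L_t(x,y+\theta(t)\dot y)=0,\\[2pt] \ddot y+\frac{\alpha}{t^q}\dot y-\big(\gamma\frac{d}{dt}+t^s\big)\nabla_y\mathcal L_t(x+\theta(t)\dot x,y)=0,\end{cases}$$
where $\mathcal L_t$ is a Tikhonov regularization of $\mathcal L$. For suitable parameters they obtain a rate for the primal-dual gap together with convergence to the minimal norm saddle point. Wang and Peypouquet [2] analyze further systems with Hessian-driven damping, and Li and Xiao [3] treat nonlinear couplings.

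For explicit methods, the complexity of (1) is known. If a saddle point of norm at most $R$ exists, the methods of Yoon and Ryu [4] and of Lee and Kim [5] reach residual $\varepsilon$ in $\mathcal O(LR/\varepsilon)$ steps, and this order is optimal [4]. Keeping the output in the ball of radius $2R$ costs only a constant factor.

A parallel theory deals with several objectives $f_1,\dots,f_r$. Sonntag and Peitz [6] propose the system
$$\ddot x+\frac\alpha t\dot x+\operatorname{Proj}_{\operatorname{conv}\{\nabla f_i(x)\}}(-\ddot x)=0$$
and prove that a merit function decays like $\mathcal O(1/t^2)$. Boţ and Sonntag [7] add Tikhonov regularization. Luo, Shu and Yang [8] give an accelerated primal-dual flow and an algorithm for
$$\min_x\ (f_1(x),\dots,f_r(x))\quad\text{subject to}\quad Kx=b,\tag{2}$$
assuming bounded level sets. Sampaio [9] derives lower bounds for multiobjective minimization by embedding scalar problems, so the exponents in those bounds do not depend on $r$.

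The conclusion of [1] asks how the multiobjective approach extends to vector saddle point problems. Motivated by this question, we consider
$$\min_x\max_y\ (\mathcal L_1(x,y),\dots,\mathcal L_r(x,y)),\qquad \mathcal L_i(x,y):=f_i(x)+\langle K_ix,y\rangle-g_i(y).\tag{3}$$
As in [1], nothing is assumed about the solution set except that it is nonempty. Fixing weights in advance does not reduce (3) to (1), because the chosen weighted problem may have no saddle point, or only remote ones. Suitable weights have to be found.

We determine the best rate of any first-order method for (3). This covers every explicit discretization of a dynamical system. Our contributions are the following.

**(i)** With $\kappa=LR/\varepsilon$, the optimal number of oracle calls is given by the table, up to factors depending only on $r$.

| Couplings $K_i$ | Weights of the players | Any output | Output of norm $\le 2R$ |
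|---|---|---|---|
| equal | common | $\kappa^{2r/(r+1)}$ | $\kappa^{(r+1)/2}$ |
| equal | separate | $\kappa^{2-1/r}$ | $\kappa^{r}$ |
| arbitrary | common | $\kappa^{r}$ | $\kappa^{r}$ |
| arbitrary | separate, $r\ge2$ | $\infty$ | $\infty$ |

The first row also gives the complexity of problem (2).

**(ii)** For equal couplings, we find the complexity for every permitted output radius $DR$ with $D\ge2$. In contrast with (1), the best rate and a small norm cannot be obtained together when $r\ge2$.

**(iii)** The lower bounds in the first three rows rest on an exact identity: the subspace explored by any adaptive sequence of products with a Haar unitary matrix has a uniform expected spectral measure. It follows that work done for one weight cannot be shared among many weights.

Section 2 fixes the notation and the oracle model. Section 3 constructs the methods, and Section 4 proves that they are optimal. Section 5 gives the example behind the last row of the table.

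## 2. Preliminaries

The variables $x$ and $y$ range over Euclidean spaces of arbitrary finite dimension, and $z=(x,y)$. We write $\mathbb B$ for a closed unit ball and $\Delta_r$ for the unit simplex of $\mathbb R^r$. The functions $f_i,g_i$ are convex with $L$-Lipschitz gradients, and $\|K_i\|\le L$. Constants in $\mathcal O$, $\gtrsim$ and $\asymp$ depend only on $r$.

A point $(x^*,y^*)$ is a *weak vector saddle point* of (3) if no $x$ makes all the values $\mathcal L_i(\cdot,y^*)$ strictly smaller and no $y$ makes all the values $\mathcal L_i(x^*,\cdot)$ strictly larger. This notion goes back to Shapley [10]. For $\omega=(\lambda,\mu)\in\Delta_r\times\Delta_r$, put
$$A_\omega(z):=\Big(\sum_i\lambda_i\nabla_x\mathcal L_i(z),\ -\sum_i\mu_i\nabla_y\mathcal L_i(z)\Big).$$
By convex separation, the weak vector saddle points are exactly the zeros of the operators $A_\omega$. We consider two weight sets $W$ and let $d:=\dim W$.

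- *Separate weights:* $W=\Delta_r\times\Delta_r$ and $d=2r-2$. This gives all weak vector saddle points.
- *Common weights:* $W=\{(\lambda,\lambda):\lambda\in\Delta_r\}$ and $d=r-1$. This gives the saddle points of the functions $\sum_i\lambda_i\mathcal L_i$.

The residual is
$$\operatorname{res}(z):=\min_{\omega\in W}\|A_\omega(z)\|.$$
An instance is *admissible* if $A_{\omega^*}(z^*)=0$ for some $\omega^*\in W$ and some $z^*$ with $\|z^*\|\le R$. Each $A_\omega$ is $2L$-Lipschitz. It is monotone if $\lambda=\mu$ or if the couplings are equal.

An *oracle call* at $z$ returns $f_i(x),\nabla f_i(x),g_i(y),\nabla g_i(y),K_ix$ and $K_i^*y$ for all $i$. A method knows $L,R,\varepsilon$ and the dimensions. It may be randomized and may query any points. Only oracle calls are counted.

For $D\in[2,\infty]$, a method *succeeds* if its output satisfies
$$\operatorname{res}(z)\le\varepsilon\quad\text{and}\quad\|z\|\le DR.$$
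Let $N(\kappa,D)$ be the least number of calls with which some method succeeds, with probability at least $2/3$, on every admissible instance of the class under consideration. Replacing $\mathcal L_i(z)$ by $\mathcal L_i(Rz)/(LR^2)$ shows that this number depends on $L,R,\varepsilon$ only through $\kappa=LR/\varepsilon$, and is nondecreasing in $\kappa$.

We need one result from the scalar theory.

**Lemma 2.1** ([5, Theorem 4.1]). *Let $A$ be monotone and $\ell$-Lipschitz, with a zero $\bar z$. Started at the origin, the fast extragradient method uses two evaluations of $A$ per step and satisfies $\|A(z_T)\|\le2\ell\|\bar z\|/T$ for all $T\ge1$.*

**Lemma 2.2.** *Let $A$ be monotone and $2$-Lipschitz, and let $0<\eta\le1$. If the zero $\bar z$ of $A+\eta I$ satisfies $\|\bar z\|\le P$, then $\mathcal O(1/\eta)$ evaluations yield a point $z$ with $\|z\|\le4P/3$ and $\|A(z)\|\le2\eta P$.*

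*Proof.* Apply Lemma 2.1 to $A+\eta I$ with $T=\lceil18/\eta\rceil$. Then $\|A(z)+\eta z\|\le\eta P/3$, and strong monotonicity gives $\|z-\bar z\|\le P/3$. Both claims follow. ∎

## 3. Fast convergence of the residual

In this section we prove the upper bounds. We take $L=R=1$ and $\varepsilon=1/\kappa\le1$. One call at the origin allows us to assume $f_i(0)=g_i(0)=0$. It also determines the compact convex set
$$\Lambda:=\{\omega\in W:\|A_\omega(0)\|\le2\},$$
which contains $\omega^*$. By John's theorem, the affine hull of $\Lambda$ has Euclidean coordinates in which $\mathbb B\subseteq\Lambda\subseteq d\,\mathbb B$. Distances between weights are measured in these coordinates.

Suppose first that all couplings equal $K$. Define
$$F_\omega(z):=\sum_i\lambda_if_i(x)+\sum_i\mu_ig_i(y),\qquad S(x,y):=(K^*y,-Kx).$$
Then $A_\omega=\nabla F_\omega+S$, and $S$ is skew-adjoint with $\|S\|\le1$. The primal-dual gap of the weighted problem is
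$$G_\omega(w,z):=F_\omega(w)-F_\omega(z)-\langle Sw,z\rangle.$$
It is concave in $z$, vanishes for $z=w$, and satisfies $G_{\omega^*}(z^*,\cdot)\le0$.

Our method first finds a weight whose gap is small on a ball of radius $P$, and then solves that one weighted problem. The next lemma provides the test used in the search. Its proof applies the accelerated mirror-prox scheme [11], with models of max-type functions as in [12, Section 2.3], to two copies of the variable on different scales.

**Lemma 3.1.** *Let $\pi$ be a known continuous convex function on $\Lambda$, and put $\Phi(z):=\max_{\omega\in\Lambda}\{F_\omega(z)-\pi(\omega)\}$. Let $1\le P\le T$, with $T$ an integer. Using $\mathcal O(T)$ calls, one can compute $\bar\omega\in\Lambda$, $\bar w\in\mathbb B$ and $\gamma\in\mathbb R$ such that*
$$\max_{\|z\|\le P}G_{\bar\omega}(\bar w,z)\ \le\ \gamma\ \le\ \frac{6P}{T}+\Phi(z^*)-F_{\omega^*}(z^*)+\pi(\omega^*).\tag{4}$$

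*Proof.* For $\zeta=(w,z)$, set
$$\Theta(\zeta):=\Phi(w)+\Phi(z),\qquad B\zeta:=(Sz,Sw),\qquad|\zeta|^2:=P\|w\|^2+\|z\|^2/P.$$
The operator $B$ is skew-adjoint, and $|\langle B\zeta,\zeta'\rangle|\le|\zeta||\zeta'|$. On $Z:=\mathbb B\times P\mathbb B$ we have $|\zeta|^2\le2P$.

Let $\tau_t:=t(t+1)/2$ and $v_0=\bar\zeta_0=0$. For $t=1,\dots,T$, put
$$\xi_t:=(\tau_{t-1}\bar\zeta_{t-1}+tv_{t-1})/\tau_t.$$
Let $\Theta_t$ be obtained from $\Theta$ by linearizing every $F_\omega$ at the corresponding component of $\xi_t$. Then $\Theta_t$ is a known convex function, and
$$\Theta_t\le\Theta\le\Theta_t+\tfrac P2|\cdot-\xi_t|^2.\tag{5}$$
Compute
$$\begin{aligned}\zeta_t&:=\arg\min_{\zeta\in Z}\ t\Theta_t(\zeta)+t\langle Bv_{t-1},\zeta\rangle+\tfrac{3T}2|\zeta-v_{t-1}|^2,\\ v_t&:=\arg\min_{\zeta\in Z}\ t\Theta_t(\zeta)+t\langle B\zeta_t,\zeta\rangle+\tfrac{3T}2|\zeta-v_{t-1}|^2,\end{aligned}$$
and set $\bar\zeta_t:=(\tau_{t-1}\bar\zeta_{t-1}+t\zeta_t)/\tau_t$. Each step uses six calls.

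Using strong convexity, compare $\zeta_t$ with $v_t$ in the first subproblem and $v_t$ with an arbitrary $\zeta\in Z$ in the second. Add the two inequalities, and use
$$t\langle B(\zeta_t-v_{t-1}),\zeta_t-v_t\rangle\le\tfrac T2\big(|\zeta_t-v_{t-1}|^2+|\zeta_t-v_t|^2\big).$$
This gives
$$t\big[\Theta_t(\zeta_t)-\Theta_t(\zeta)+\langle B\zeta,\zeta_t\rangle\big]\le\tfrac{3T}2\big(|\zeta-v_{t-1}|^2-|\zeta-v_t|^2\big)-T|\zeta_t-v_{t-1}|^2.$$
Since $\bar\zeta_t-\xi_t=t(\zeta_t-v_{t-1})/\tau_t$, inequality (5) and convexity give
$$\tau_t\Theta(\bar\zeta_t)\le\tau_{t-1}\Theta(\bar\zeta_{t-1})+t\Theta_t(\zeta_t)+P|\zeta_t-v_{t-1}|^2.$$
Summing over $t$ and using $P\le T$, we obtain
$$\Theta(\bar\zeta_T)-\sum_t\frac t{\tau_T}\Theta_t(\zeta)+\langle B\zeta,\bar\zeta_T\rangle\le\frac{6P}T,\qquad\forall\zeta\in Z.\tag{6}$$

Write $\bar\zeta_T=(\bar w,\bar z)$, and let $F^t_\omega$ be the linearization of $F_\omega$ at the second component of $\xi_t$. After one more call at $\bar w$, we know the number
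$$\gamma:=\max_{\|z\|\le P}\ \min_{\omega_1,\dots,\omega_T\in\Lambda}\Big\{\Phi(\bar w)-\sum_t\frac t{\tau_T}\big(F^t_{\omega_t}(z)-\pi(\omega_t)\big)-\langle S\bar w,z\rangle\Big\}.$$
Taking $\zeta=(z^*,z)$ in (6) yields
$$\gamma\le6P/T+\Phi(z^*)-\Phi(\bar z)-\langle Sz^*,\bar z\rangle.$$
Now $\Phi(\bar z)\ge F_{\omega^*}(\bar z)-\pi(\omega^*)$ and $G_{\omega^*}(z^*,\bar z)\le0$. This proves the second inequality in (4).

The expression in braces is affine in $z$ and convex in the weights. By the minimax theorem, we can fix $\omega_1,\dots,\omega_T$ so that it is at most $\gamma$ for all $z\in P\mathbb B$. Put $\bar\omega:=\sum_tt\omega_t/\tau_T$. The sum in braces is at most $F_{\bar\omega}(z)-\pi(\bar\omega)$, while $\Phi(\bar w)\ge F_{\bar\omega}(\bar w)-\pi(\bar\omega)$. The first inequality in (4) follows. ∎

**Theorem 3.2.** *Suppose that the couplings are equal. For both weight sets and every $D\in[2,\infty]$, a deterministic method succeeds after*
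$$\mathcal O\Big(\kappa^{\frac{2d+2}{d+2}}+\kappa\,(\kappa/D)^{d/2}\Big)$$
*calls. The second term is omitted when $D=\infty$.*

*Proof.* Set
$$P:=\tfrac34\min\{D,2\kappa^{d/(d+2)}\},\qquad\delta^2:=\frac{\varepsilon P}{18},\qquad T:=\lceil216\kappa\rceil,\qquad\eta:=\frac\varepsilon{2P}.$$
Then $3/2\le P\le T$, $\delta\le1$ and $6P/T\le\delta^2/2$.

First, we select a weight. For each point $c$ of a $\delta$-net of $(d+3)\mathbb B$, apply Lemma 3.1 with $\pi(\omega)=\frac12\|\omega-c\|^2$. Keep the triple $(\bar\omega,\bar w,\gamma)$ with the least $\gamma$. We claim that $\gamma\le\delta^2$.

The affine function $\omega\mapsto F_\omega(z^*)$ is bounded by $3$ in absolute value on $\Lambda\supseteq\mathbb B$. Hence its gradient $\varphi$ has norm at most $3$, and some net point satisfies $\|c-(\omega^*-\varphi)\|\le\delta$. For this $c$, the quadratic function
$$\omega\mapsto F_\omega(z^*)-\tfrac12\|\omega-c\|^2$$
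has a gradient of norm at most $\delta$ at $\omega^*$. Its maximum therefore exceeds its value at $\omega^*$ by at most $\delta^2/2$. The claim follows from (4).

Second, we solve the selected problem. Let $\hat z$ be the zero of $A_{\bar\omega}+\eta I$. Convexity of $F_{\bar\omega}$ and skew-adjointness of $S$ give
$$G_{\bar\omega}(\bar w,\hat z)\ge\eta\langle\hat z,\hat z-\bar w\rangle\ge\eta\|\hat z\|(\|\hat z\|-1).$$
Suppose that $\|\hat z\|>P$, and put $\theta:=(P-1)/\|\hat z\|$. The point $(1-\theta)\bar w+\theta\hat z$ lies in $P\mathbb B$. By (4) and concavity,
$$\delta^2\ge\theta\,G_{\bar\omega}(\bar w,\hat z)>\eta(P-1)^2\ge\eta P^2/9=\delta^2,$$
a contradiction. Thus $\|\hat z\|\le P$, and Lemma 2.2 returns a point of norm at most $D$ and residual at most $\varepsilon$.

The first stage uses $\mathcal O(\kappa(\kappa/P)^{d/2})$ calls and the second uses $\mathcal O(P\kappa)$. Substituting $P$ completes the proof. ∎

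**Theorem 3.3.** *For common weights and arbitrary couplings, a deterministic method succeeds with $D=2$ after $\mathcal O(\kappa^r)$ calls.*

*Proof.* Put $\eta:=\varepsilon/3$. The affine map $\omega\mapsto A_\omega(z^*)$ has norm at most $4$ on $\Lambda\supseteq\mathbb B$, so it is $4$-Lipschitz. Take an $(\eta/8)$-net of $\Lambda$ consisting of $\mathcal O(\kappa^{r-1})$ points of $\Lambda$. One of them satisfies $\|A_\omega(z^*)\|\le\eta/2$.

For this weight, let $J:=(I+A_\omega/\eta)^{-1}$. The zero of $A_\omega+\eta I$ is $J(0)$. Since $I-J$ is nonexpansive,
$$\|J(0)\|\le\|z^*\|+\|z^*-J(z^*)\|\le1+\|A_\omega(z^*)\|/\eta\le3/2.$$
So Lemma 2.2 with $P=3/2$ produces a successful output for this weight. Run the procedure of that lemma for every net point, and check each result with one call. ∎

**Remark 1.** Theorem 3.3 is an exhaustive search. It uses only that the operators are monotone and Lipschitz, so it also covers smooth convex-concave criteria with nonlinear coupling. Theorem 3.2 gains over it because the penalty $\pi$ turns an error $\delta$ in the search parameter into an error $\delta^2$ in the gap.

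## 4. Optimality of the convergence rates

In this section we show that neither theorem can be improved. Complex spaces are regarded as real Euclidean spaces with $\langle u,v\rangle=\operatorname{Re}(u^*v)$. Spans, traces and orthogonal families are understood over $\mathbb C$. We write $\Pi_V$ for the orthogonal projector onto $V$ and $\|\cdot\|_F$ for the Frobenius norm.

Let $U$ be a Haar distributed unitary matrix of order $n$. Rotationally invariant matrices are an established tool for matrix-vector lower bounds; see [13, 14]. We use the following exact identity.

**Lemma 4.1.** *A deterministic procedure adaptively chooses $\xi_1,\dots,\xi_Q\in\mathbb C^n$, receiving $U\xi_t$ and $U^*\xi_t$ after each choice. Let $V:=\operatorname{span}\{\xi_t,U^*\xi_t:t\le Q\}$. Then*
$$\mathbb E\operatorname{tr}(U^l\Pi_V)=0\quad\text{for every integer }l\ne0.$$

*Proof.* The answers determine $V$ and the restriction of $U$ to $V$. Conditionally on them, the remaining block $U:V^\perp\to(UV)^\perp$ is Haar distributed. This follows by induction. A product with $U$ reveals at most one column of the remaining block, in a basis determined by earlier answers. A product with $U^*$ reveals at most one row. Given a column or a row of a Haar unitary, the complementary block is again Haar distributed.

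Hence, for $|\zeta|=1$, the matrix $U_\zeta:=U(\Pi_V+\zeta\Pi_{V^\perp})$ has the same conditional law as $U$. For $l\ge1$, the quantity
$$\operatorname{tr}(U_\zeta^l\Pi_{V^\perp})=\zeta\operatorname{tr}(U_\zeta^{l-1}U\Pi_{V^\perp})$$
is a polynomial in $\zeta$ without constant term. Averaging over the unit circle gives $\mathbb E\operatorname{tr}(U^l\Pi_{V^\perp})=0$. Also $\mathbb E\operatorname{tr}U^l=0$, because $\zeta U$ has the law of $U$. Subtracting proves the claim for $l\ge1$, and conjugation gives the case $l\le-1$. ∎

Let $E:\mathbb C^{m_0}\to\mathbb C^n$ be the coordinate embedding. For a real number $k\ge2$, define
$$\vartheta:=\sqrt{1-1/k},\qquad M:=I-\vartheta U,\qquad H_1:=k^{-1/2}M^{-1}E,\qquad H_2:=k^{-1}M^{-1}H_1,$$
$$\Gamma_k(a,u_1,u_2):=\big(Mu_1-k^{-1/2}Ea,\ Mu_2-k^{-1}u_1\big).$$
Then $\|\Gamma_k\|\le3$ and $\Gamma_k(a,H_1a,H_2a)=0$. We call $U$ *regular for $k$* if
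$$\|H_1\|\le2\quad\text{and}\quad\|a\|\le\|H_2a\|\le2\|a\|\ \text{ for all }a.$$
The next lemma says that locating the images of $m$ orthogonal vectors under $H_2$ takes of order $mk$ products.

**Lemma 4.2.**

*(i) For fixed $k$ and $m_0$, the probability that $U$ is regular tends to $1$ as $n\to\infty$.*

*(ii) $\|u_2-H_2a\|\le6k\|\Gamma_k(a,u_1,u_2)\|$ for all $a,u_1,u_2$.*

*(iii) Let $V$ be as in Lemma 4.1. Let $a^1,\dots,a^m$ be fixed orthogonal vectors of norm at most $1$, and let $j$ be uniform on $\{1,\dots,m\}$ and independent of $U$. Then*
$$\mathbb P\big(U\text{ is regular and }\|\Pi_VH_2a^j\|\ge\tfrac14\big)\le\frac{128\,Q}{mk}.$$

*Proof.* (i) For $l\ge1$ one has $\mathbb E|\operatorname{tr}U^l|^2=\min\{l,n\}$ [15, Theorem 2.1]. By invariance under conjugation, a fixed unit vector $e$ may be replaced by a uniformly random one. This gives
$$\mathbb E|e^*U^le|^2=\frac{\mathbb E|\operatorname{tr}U^l|^2+n}{n(n+1)}\le\frac2{n+1}.$$
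By polarization, $E^*U^lE\to0$ in probability for every $l\ne0$. Expanding $M^{-1}$ and $M^{-2}$ in absolutely convergent power series, we obtain in probability
$$H_1^*H_1\to k^{-1}\sum_{l\ge0}\vartheta^{2l}I=I,\qquad H_2^*H_2\to k^{-3}\sum_{l\ge0}(l+1)^2\vartheta^{2l}I=(2-1/k)I.$$

(ii) If $\Gamma_k(a,u_1,u_2)=(\rho_1,\rho_2)$, then $u_2-H_2a=k^{-1}M^{-2}\rho_1+M^{-1}\rho_2$. It remains to note that $\|M^{-1}\|\le(1-\vartheta)^{-1}\le2k$.

(iii) We have $M^{-1}(M^{-1})^*=k\sum_{l\in\mathbb Z}\vartheta^{|l|}U^l$. Lemma 4.1 therefore gives
$$\mathbb E\|\Pi_VM^{-1}\|_F^2=k\,\mathbb E\dim V\le2kQ.$$
For regular $U$,
$$\sum_{j=1}^m\|\Pi_VH_2a^j\|^2\le\|\Pi_VH_2\|_F^2\le4k^{-2}\|\Pi_VM^{-1}\|_F^2.$$
Markov's inequality completes the proof. ∎

We next hide a vector $c\in\mathbb C^n$ in a smooth convex function. Put
$$C_c:=\operatorname{conv}\big(\tfrac14\mathbb B\cup\{c\}\big),\qquad\chi_c(w):=\max_{p\in C_c}\big\{\langle p,w\rangle-\tfrac12\|p\|^2\big\}.$$
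Then $\nabla\chi_c=\operatorname{Proj}_{C_c}$ is $1$-Lipschitz and $\nabla\chi_c(c)=c$. If $\|w\|\le\frac14$ or $\langle c,w\rangle\le\frac14\|w\|$, the projections of $w$ onto $C_c$ and onto $\frac14\mathbb B$ coincide. At such points, $\chi_c$ and $\chi_0$ have the same value and gradient.

Both proofs below construct a problem $\mathcal P(U,c)$ in which $U$ enters only the couplings, and $c$ enters only through $\chi_c(w)$ for one block $w$ of $z$. We take $c=H_2a^j$ with $j$ uniform, and show that the problem is admissible when $U$ is regular. The two proofs share the following setup.

Consider a method that uses $N$ calls and has success probability at least $2/3$, and count its output as one further call. Choose $n$ so large that $U$ is regular, for the one or two values of $k$ in use, with probability at least $3/4$. We can then fix the random seed of the method so that
$$\mathbb P(U\text{ is regular and the method succeeds})\ge\tfrac12.\tag{7}$$
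The *blind run* is the run of this deterministic method on $\mathcal P(U,0)$. It does not depend on $j$. Each queried point has at most nine blocks in $\mathbb C^n$. Submitting all of them as queries in Lemma 4.1 simulates the blind run with $Q\le9(N+1)$, and the resulting space $V$ contains all these blocks. Induction on the calls shows that
$$\|\Pi_Vc\|<\tfrac14\ \Longrightarrow\ \text{the true run equals the blind run, and its output has }\|\nabla\chi_c(w)\|\le\tfrac14.\tag{8}$$

**Theorem 4.3.** *For common weights and arbitrary couplings, $N(\kappa,\infty)\gtrsim\kappa^r$ for all sufficiently large $\kappa$.*

*Proof.* Let $d=r-1$, let $k\ge2$ be an integer, and let $Z$ be the shift on $\mathbb C^k$, with $Ze_l=e_{l+1}$ and $Ze_k=0$. For real $t$, put $\zeta:=e^{2\mathrm i\arctan t}$ and
$$J(t):=(1-\mathrm it)I-(1+\mathrm it)Z=(1-\mathrm it)(I-\zeta Z),$$
$$\phi(t):=k^{-1/2}J(t)^{-1}e_1=\frac{(1,\zeta,\dots,\zeta^{k-1})}{\sqrt k\,(1-\mathrm it)}.$$
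Then $\|J(t)^{-1}\|\le k$ and $\|\phi(t)\|=(1+t^2)^{-1/2}$. For $\lambda\in\Delta_r$, let
$$a(\lambda):=\phi(\lambda_1)\otimes\dots\otimes\phi(\lambda_d).$$
Since $\sum_l\lambda_l^2\le1$, we have $0.6\le e^{-1/2}\le\|a(\lambda)\|\le1$.

The numbers $\tan(\pi l/k)$, with $l$ an integer in $[0,k/(4r)]$, lie in $[0,1/r]$. Their images under $\phi$ are orthogonal Fourier vectors. Choosing the first $d$ coordinates of $\lambda$ among these numbers gives weights $\lambda^1,\dots,\lambda^m$, with $m\ge(k/(4r))^d$, for which the vectors $a^j:=a(\lambda^j)$ are orthogonal.

*The instance.* Take $m_0=k^d$ and $x=(a_1,\dots,a_d,u_1,u_2)$, where $a_l\in(\mathbb C^k)^{\otimes l}$, and put $a_0:=1$. Let $T_\lambda x-b$ be the vector with blocks
$$(I\otimes J(\lambda_l))a_l-k^{-1/2}a_{l-1}\otimes e_1\quad(1\le l\le d),\qquad\Gamma_k(a_d,u_1,u_2).$$
The operator $T_\lambda$ is invertible, affine in $\lambda$ and of norm at most $4$. The vector $b$ does not depend on $\lambda$. Let $T_i$ denote $T_\lambda$ at the $i$th vertex of $\Delta_r$. With $y=(y',w)$, define
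$$\mathcal L_i(x,y):=\langle T_ix-b,y'\rangle+k^{-1}\big(\langle u_2,w\rangle-\chi_c(w)\big).$$
This has the form (3) with $L=5$.

For every $x$ we have $\|a_l-a_{l-1}\otimes\phi(\lambda_l)\|\le k\|T_\lambda x-b\|$, and hence $\|a_d-a(\lambda)\|\le dk\|T_\lambda x-b\|$. If $U$ is regular, Lemma 4.2(ii) yields
$$\|u_2-H_2a(\lambda)\|\le(2d+6)k\|T_\lambda x-b\|\le6rk\|T_\lambda x-b\|.\tag{9}$$

*Admissibility.* Let $U$ be regular and $\lambda=\lambda^j$. The solution $x^*$ of $T_\lambda x=b$ has $u_2^*=c$ and $\|x^*\|^2\le d+8$. Applying (9) to $x^*+x$ shows that
$$|k^{-1}\langle u_2,c\rangle|\le12r\|T_\lambda x\|\quad\text{for all }x.$$
So this linear functional of $x$ equals $-\langle T_\lambda x,y'\rangle$ for some $y'$ with $\|y'\|\le12r$. The point $(x^*,y',c)$ is then a saddle point of $\sum_i\lambda_i\mathcal L_i$, of norm at most $R:=13r$.

*The number of calls.* Set $\varepsilon:=1/(25rk)$. Suppose that $U$ is regular and that $\operatorname{res}(z)\le\varepsilon$, attained at a weight $\lambda$. Then $\|T_\lambda x-b\|\le\varepsilon$ and $\|u_2-\nabla\chi_c(w)\|\le k\varepsilon$. By (9),
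$$\|\nabla\chi_c(w)\|\ge0.6-7rk\varepsilon>\tfrac14.$$
In view of (8), success forces $\|\Pi_Vc\|\ge\frac14$. Now (7) and Lemma 4.2(iii) give $N+1\gtrsim mk\gtrsim k^r$. Since $LR/\varepsilon=1625r^2k$, the theorem follows. ∎

**Theorem 4.4.** *Suppose that the couplings are equal. For both weight sets, all sufficiently large $\kappa$ and all $D\in[2,\infty]$,*
$$N(\kappa,D)\gtrsim\kappa^{\frac{2d+2}{d+2}}+\kappa\,(\kappa/D)^{d/2}.$$
*For common weights, the bound holds already for instances with $g_1=\dots=g_r=0$.*

*Proof.* For $k\ge2$, set
$$P:=14\min\{D,k^{d/(d+2)}\},\qquad k':=Pk.$$
Let $H_1',H_2'$ be the maps $H_1,H_2$ associated with $k'$. Let $\sigma_1,\dots,\sigma_m$ be the points of the grid $5\sqrt{P/k}\,\mathbb Z^d$ that lie in $[0,1/r]^d$. Then $m\gtrsim(k/P)^{d/2}$ and $\|\sigma_j\|\le1$. We take $m_0=m$ and $a^j=e_j$.

*An auxiliary function.* For $(s,a,v)\in\mathbb R^d\times\mathbb R^m\times\mathbb R$, define
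$$h_0(s,a,v):=\max\Big\{\max_{l\le m}\Big[\langle\sigma_l,s\rangle-\tfrac12\|\sigma_l\|^2+\frac{a_l}k\Big],\ \ \tfrac12\|s\|^2+\frac{\|a\|-v-P}k\Big\}.$$
Let $h$ be its Moreau envelope with parameter $1$. Thus $h$ is convex with a $1$-Lipschitz gradient, and $\nabla h(\xi)=\varphi$ if and only if $\varphi\in\partial h_0(\xi-\varphi)$. We claim that
$$\nabla h(2\sigma_j,a,0)=(\sigma_j,e_j/k,0)\qquad\text{if }\|a\|\le4,\tag{10}$$
$$k\|\nabla_ah(s,a,v)\|\ge1-2k|\partial_vh(s,a,v)|\qquad\text{if }v\le P.\tag{11}$$

For (10), consider the point $(\sigma_j,a-e_j/k,0)$. There the $j$th affine piece is at least $\frac12\|\sigma_j\|^2-5/k$, and every other piece is at most $\frac12\|\sigma_j\|^2+(5-P)/k$. Since $P\ge14$, the $j$th piece is active. This proves (10).

For (11), let $(\tilde s,\tilde a,\tilde v)$ be the proximal point of $(s,a,v)$. Then $\tilde v\le v+1/k\le2P$. If the $l$th affine piece is active there, comparison with the last piece gives $\|\tilde s-\sigma_l\|^2\le6P/k$. Since $2\sqrt6<5$, at most one affine piece is active. Write $\nabla h$ as a convex combination of subgradients of the active pieces, and let $\theta$ be the weight of the last piece. Then $k|\partial_vh|=\theta$ and $k\|\nabla_ah\|\ge(1-\theta)-\theta$. This proves (11).

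*The instance.* Let
$$x=(s,a,v,v_1,v_2,w,p),\qquad y=(u_0,u_1,u_2,q).$$
Here $u_0\in\mathbb R^m$, the blocks $v_1,v_2,w,u_1,u_2$ lie in $\mathbb C^n$, and $p,q\in\mathbb C^n\times\mathbb C^n$. Define
$$\langle Kx,y\rangle:=\langle p,\Gamma_k(u_0,u_1,u_2)\rangle-k^{-1}\langle a,u_0\rangle-k^{-1}\langle w,u_2\rangle+\langle\Gamma_{k'}(ve_1,v_1,v_2),q\rangle,\tag{12}$$
$$f_r(x):=h(s,a,v)+k^{-1}\chi_c(w),\qquad f_i(x):=f_r(x)-s_i\quad(i<r).$$
For common weights, take all $g_i=0$. For separate weights, write $s=(s',s'')\in\mathbb R^{r-1}\times\mathbb R^{r-1}$, append a block $y''\in\mathbb R^{r-1}$ to $y$, and add $\langle s'',y''\rangle$ to (12). In that case take $g_i(y):=2y_i''$ for $i<r$ and $g_r:=0$. In both cases $L=5$ is valid.

*Admissibility.* Let $U$ be regular for $k$ and $k'$, and recall that $c=H_2e_j$. By Lemma 4.2(ii), there is $p$ with $\|p\|\le12$ such that
$$\langle p,\Gamma_k(u_0,u_1,u_2)\rangle=k^{-1}\langle c,u_2-H_2u_0\rangle\quad\text{for all }u_0,u_1,u_2.$$
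Take this $p$, together with
$$w=c,\qquad a=(-\langle c,H_2e_l\rangle)_{l\le m},\qquad s=2\sigma_j,\qquad (v,v_1,v_2)=0.$$
Then $\|a\|\le4$, and (12) vanishes identically in $y$. Take also $(u_0,u_1,u_2)=(e_j,H_1e_j,c)$ and $q=0$. For separate weights, take $y''=-\sigma_j''$.

Let the weights $\lambda_i$ with $i<r$, followed in the separate case by the weights $\mu_i$ with $i<r$, be the coordinates of $\sigma_j$. By (10), the point just described is a zero of $A_\omega$. Its squared norm is at most $178$, so $R=14$ is valid.

*The number of calls.* Set $\varepsilon:=1/(20k)$. Suppose that $U$ is regular, the method succeeds, and $\|\Pi_Vc\|<\frac14$. We show that the output has $v>P$. The weights do not enter the components of $A_\omega$ used in the argument.

The direction with $(v,v_1,v_2)=(1,H_1'e_1,H_2'e_1)$ and all other blocks zero lies in $\ker K$ and has norm at most $3$. Pairing it with the $x$-component of $A_\omega(z)$ gives $|\partial_vh|\le3\varepsilon$. The components of $A_\omega(z)$ in $a$, $p$ and $w$, with Lemma 4.2(ii), give
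$$\|u_0-k\nabla_ah\|\le k\varepsilon,\qquad\|u_2-H_2u_0\|\le6k\varepsilon,\qquad\|u_2-\nabla\chi_c(w)\|\le k\varepsilon.$$
If $v\le P$, these estimates and (11) imply $\|\nabla\chi_c(w)\|\ge1-14k\varepsilon=0.3$. This contradicts (8). Hence $v>P$.

**Case I:** $D\le k^{d/(d+2)}$. Then $|v|\le DR=P$, so the situation above cannot occur. Success therefore forces $\|\Pi_Vc\|\ge\frac14$. By (7) and Lemma 4.2(iii),
$$N+1\gtrsim mk\gtrsim k(k/D)^{d/2}.$$

**Case II:** $D>k^{d/(d+2)}$. Put $c':=H_2'e_1$, so that $\|c'\|\ge1$. The component of $A_\omega(z)$ in $q$ gives
$$\|v_2-vc'\|\le6k'\varepsilon=0.3P.$$
By (8), $v_2\in V$. Since $v>P$, we get $\operatorname{dist}(c',V)\le0.3$, and thus $\|\Pi_Vc'\|\ge\frac14$. Success therefore forces $\|\Pi_Vc\|\ge\frac14$ or $\|\Pi_Vc'\|\ge\frac14$. Apply Lemma 4.2(iii) to both events, the second time with $k'$ and the single vector $e_1$. Together with (7), this gives
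$$N+1\gtrsim\min\{mk,k'\}\gtrsim k^{(2d+2)/(d+2)}.$$

In each case we have obtained the larger of the two terms in the statement. Since $LR/\varepsilon=1400k$, the proof is complete. ∎

Combining these bounds with Section 3 gives the main result.

**Corollary 4.5.** *For each $r\ge1$ there is $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$ and $D\in[2,\infty]$.*

*(i) For equal couplings,*
$$N(\kappa,D)\asymp\kappa^{\frac{2d+2}{d+2}}+\kappa\,(\kappa/D)^{d/2},$$
*where $d=r-1$ for common weights and $d=2r-2$ for separate weights.*

*(ii) For arbitrary couplings and common weights, $N(\kappa,D)\asymp\kappa^r$.*

*(iii) For problem (2), given that a primal-dual KKT point of norm at most $R$ exists, reducing the KKT residual to $\varepsilon$ has complexity of order $\kappa^{2r/(r+1)}$.*

*Proof.* Statement (i) follows from Theorems 3.2 and 4.4, and (ii) from Theorems 3.3 and 4.3. Problem (2) is the case $K_i=K$ and $g_i(y)=\langle b,y\rangle$, in which $\operatorname{res}$ is the KKT residual. This class contains the instances of Theorem 4.4 for common weights, which proves (iii). ∎

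**Remark 2.** For $r=1$, Corollary 4.5 recovers the order $\kappa$ of [4, 5]. For $r\ge2$, the optimal residual for (2) after $N$ calls is of order $LR\,N^{-(r+1)/(2r)}$, which is $LR\,N^{-3/4}$ for two objectives. This is consistent with [8], whose estimates use other error measures and involve the sizes of level sets.

**Remark 3.** Under the hypothesis of (8), the functions $\chi_c$ and $\chi_0$ agree in a neighborhood of every query. The lower bounds therefore persist if the oracle reveals all local information about $f_i$ and $g_i$. In particular, the Hessians of these functions cannot improve the exponents.

**Remark 4.** For finite $D$, the lower bounds are not caused by weights that have no saddle point. Add $\frac\nu2(\|x\|^2-\|y\|^2)$, with $\nu=\varepsilon/(DR)$, to every criterion. Then each $A_\omega$ has a unique zero, and the zero for $\omega^*$ has norm at most $R$. Residuals on the ball of radius $DR$ change by at most $\varepsilon$. Hence the same lower bounds hold for these regularized problems.

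## 5. An example with no convergence rate

It remains to consider separate weights with different couplings. Shapley [10] observed that separate weights turn a zero-sum vector game into a non-zero-sum scalar game. We combine this observation with the classical device of a hidden local perturbation [16].

**Example 5.1.** For $u\in\mathbb R^n$, let
$$\psi_0(u):=u_1+\tfrac12u_1|u_1|+\tfrac12\sum_{l\ge2}u_l^2.$$
Then $\|\nabla\psi_0(u)\|\ge(1+\|u\|)/\sqrt2$. For $u^*\in\mathbb B$, put
$$\psi(u):=\psi_0(u)-\langle\nabla\psi_0(u^*),u-u^*\rangle\,\big(1-4\|u-u^*\|^2\big)_+^3.$$
We have $\nabla\psi(u^*)=0$, and $\nabla\psi$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$. With $x=(u,\alpha)$ and $y=(v,\beta)$ in $\mathbb R^n\times\mathbb R$, define
$$\mathcal L_1:=\tfrac12\|u\|^2+\frac{\psi(u)}\ell-\langle u,v\rangle+\beta,\qquad\mathcal L_2=\dots=\mathcal L_r:=\alpha+\langle u,v\rangle-\tfrac12\|v\|^2.$$
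At $x=y=(u^*,0)$, both $\nabla_x\mathcal L_1$ and $\nabla_y\mathcal L_2$ vanish. The instance is therefore admissible for separate weights, with $L=R=2$.

**Theorem 5.2.** *Let $r\ge2$. For separate weights and arbitrary couplings, $N(\kappa,\infty)=\infty$ whenever $\kappa\ge40\ell$.*

*Proof.* In Example 5.1, let $\varepsilon:=1/(10\ell)$ and suppose that $\|A_\omega(z)\|\le\varepsilon$. The components in $\alpha$ and $\beta$ give $1-\lambda_1\le\varepsilon$ and $\mu_1\le\varepsilon$. With $e:=\varepsilon/(1-\varepsilon)$, the components in $v$ and $u$ then give
$$\|u-v\|\le e(1+\|u\|),\qquad\|u-v+\nabla\psi(u)/\ell\|\le e(1+\|v\|).$$
Consequently,
$$\|\nabla\psi(u)\|\le\ell e(2+e)(1+\|u\|)\le0.3\,(1+\|u\|).$$
Thus $\nabla\psi(u)\ne\nabla\psi_0(u)$, which forces $\|u-u^*\|\le1/2$.

Choose $u^*$ uniformly in $\mathbb B$, and run the method with $\psi_0$ in place of $\psi$. Each of its $N$ queries, and its output, has $\|u-u^*\|\le1/2$ with probability at most $2^{-n}$. If none does, the true run is the same and fails. Success with probability $2/3$ therefore requires $(N+1)2^{-n}\ge2/3$. Since $n$ is arbitrary, no finite $N$ suffices. ∎

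## 6. Conclusion

We have determined the dimension-free first-order complexity of the vector saddle point problem (3), up to factors depending only on the number of criteria. With a shared coupling, the exponent stays below $2$ for every $r$, provided the output may lie far from the origin. Restricting its norm has the exact price given in Corollary 4.5. With different couplings, exhaustive search over common weights is optimal, and separate weights admit no dimension-free rate.

Two questions remain open. One is the sharp dependence of the constants on $r$. The other is whether the two stages of Theorem 3.2 can be merged into a single inertial system, with evolving weights and a vanishing Tikhonov term, whose explicit discretization attains the same bounds.

## References

[1] X. Sun, L. He and X.-J. Long, Inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization for convex-concave bilinear saddle point problems, arXiv:2412.05931, 2024.

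[2] Z. Wang and J. Peypouquet, Inertial primal dual dynamics with Hessian-driven damping for saddle point problems, arXiv:2607.26235, 2026.

[3] H.-L. Li and Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133, 2026.

[4] T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[5] S. Lee and D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.

[6] K. Sonntag and S. Peitz, Fast convergence of inertial multiobjective gradient-like systems with asymptotic vanishing damping, SIAM J. Optim. 34 (2024).

[7] R. I. Boţ and K. Sonntag, Inertial dynamics with vanishing Tikhonov regularization for multiobjective optimization, preprint, 2024.

[8] H. Luo, Q. Shu and X. Yang, An accelerated primal-dual flow for linearly constrained multiobjective optimization, arXiv:2511.02751, 2025.

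[9] P. R. Sampaio, Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550, 2025.

[10] L. S. Shapley, Equilibrium points in games with vector payoffs, Naval Res. Logist. Quart. 6 (1959).

[11] Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017).

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC, 2018.

[14] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT, 2020.

[15] P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. 353 (2001).

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
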